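# The Memory Price of Arbitrary Participation: Tight Bounds for Fixed-Coefficient Federated Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods based on the alternating direction method of multipliers (ADMM) keep one model-sized vector at the server and one or two at each client. They are often run under a participation pattern that the server does not control. We determine how much memory such a method needs in order to be correct under every pattern with bounded absences.

We study protocols in which each active client takes one proximal step and all other operations are linear with fixed coefficients. The $n$ clients form $q\ge2$ equal cohorts, and one cohort is active per round. On every convex instance with a KKT point, smooth or not, and from every initial state, we require the state to converge and all local models to tend to one minimizer.

If the bound on absences is unknown, the least possible total memory is exactly $q(n-1)$ vectors. With one client per round this is $n(n-1)$, against the $n-1$ known for a fixed order. If a bound $T\ge2q$ is known, linear total memory suffices. The server must then hold at least $n-n/q$ vectors, whatever the clients store, and one more is enough.

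The lower bounds rest on a resonance effect, which forces all primal and dual variables to advance on a common clock. The same effect makes FedDR and FedADMM diverge under round-robin participation of $n\ge3$ clients, on strongly convex quadratics chosen according to the penalty.

## 1 Introduction

Federated learning trains a shared model across clients whose data differ and whose availability changes. Consensus ADMM is attractive in this setting because its dual variables remove client drift at little cost in memory. Under full participation it also converges on convex problems for every penalty $\rho>0$, so no smoothness constant has to be estimated.

The FeDEQ framework of Le et al. [1] asks for three things from its consensus step: (1) *no drift* under heterogeneous data; (2) *small memory*, with a server that stores one model; and (3) *irregular participation*, where each client need only appear once in every $T$ rounds. Its analysis takes $\rho$ larger than a multiple of the smoothness constant. Its authors note that this constant is hard to estimate, and they report convergence for penalties spanning four orders of magnitude.

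FeDEQ's server averages only the primal variables. As Section 6 shows, this creates a conserved quantity that biases the limit. The usual correction removes the bias but can diverge. This raises a basic question: *how much memory does a consensus method need to be exact under arbitrary participation, without being tuned to the losses?*

We answer this question for methods that combine one proximal step per active client with fixed linear operations. Correctness means convergence of the state, and of all local models to one minimizer, on all convex instances with a KKT point and from all initial states. Our contributions are as follows.

- **Exact total memory.** Suppose that $q\ge2$ cohorts of $s=n/q$ clients each return within a finite but unknown number of rounds. The minimum memory is $q(n-1)$ vectors (Theorem 5.8). For $s=1$, no method in this class works with a bounded number of vectors per participant.
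- **Server memory within one vector.** If a bound $T\ge 2q$ is known, the server needs at least $n-s$ vectors, and $n-s+1$ suffice (Theorem 5.5). Client memory cannot replace them.
- **A rigidity principle.** In every correct method, a perturbation of the schedule must advance the model and all $n-1$ dual directions by the same scalar amount (Lemma 5.4). Otherwise a periodic schedule pumps energy into a slow oscillation.
- **Consequences for existing methods.** We identify the bias of FeDEQ. We also show that, for $n\ge3$ and every fixed penalty, round-robin FedDR and FedADMM diverge on some strongly convex quadratic instance (Section 6).

The restriction to fixed coefficients matters. A method with counters can wait for every cohort and imitate synchronous ADMM. Data-dependent coefficients, a penalty tuned to a known smoothness constant, and guarantees only for i.i.d. sampling also fall outside our lower bounds. We make no convergence claim for nonconvex losses.

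## 2 Related Work

**Federated ADMM.** FedDR [6] and FedADMM [7] allow partial participation and keep a running average at the server. Randomized block versions of Douglas–Rachford splitting converge on convex problems under i.i.d. activation [12, 13]. Guarantees for deterministic participation typically tie the penalty to smoothness [8, 9, 10], and a recent analysis of primal–dual tracking also uses smoothness [11]. Cyclic block updates of nonexpansive maps are known to converge with diminishing steps or under strong monotonicity assumptions [14].

**Minimal lifting.** Ryu [2] introduced frugal resolvent splittings, which use each resolvent once per sweep and are otherwise linear. He showed that three operators need two stored vectors. Malitsky and Tam [3] proved that $n$ operators need exactly $n-1$ vectors between sweeps; see [4, 5] for extensions. These are the results closest to ours. They fix the order of evaluation, and their lower bounds follow from the fixed-point equations. Our model lets an adversary choose the order, and our lower bounds come from stability.

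**Asynchronous splitting.** Projective splitting converges under deterministic block activation by using data-dependent step lengths [15]. Our second protocol uses its separating inequality with a fixed step. Our first protocol combines a graph-based Douglas–Rachford sweep [5] with a windowed-maximum argument of the kind used for delay-tolerant methods [16]. The divergence of multi-block ADMM [17] is a precedent for Proposition 6.2, although it concerns a different iteration.

## 3 Problem Formulation

### 3.1 Consensus under Arbitrary Participation

Consider the consensus problem

$$
\min_{\theta,\{\theta_j\}}\ \sum_{j=1}^n\mathcal L_j(\theta_j)\qquad\text{s.t.}\quad\theta_j=\theta\in\mathbb R^d\quad\forall j .
$$

An instance is *solvable* if the losses are closed, proper and convex and $0\in\sum_j\partial\mathcal L_j(\theta)$ for some $\theta$. An exact local ADMM solve is an evaluation of

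$$
\operatorname{prox}_{\gamma\mathcal L_j}(y)=\arg\min_\theta\ \mathcal L_j(\theta)+\tfrac1{2\gamma}\|\theta-y\|^2 .
$$

The clients are partitioned into cohorts $I_1,\dots,I_q$ of size $s$, with $q\ge2$. A *schedule* names one cohort per round. It is *$T$-regular* if every $T$ consecutive rounds contain all cohorts. Our lower bounds also apply to methods that accept arbitrary sets of $s$ clients, since the adversary may keep to one partition.

### 3.2 Fixed-Coefficient Protocols

A *protocol* has a state $\xi$ consisting of $N$ registers, each holding a vector in $\mathbb R^d$. When cohort $a$ is active, it performs

$$
\theta_j=\operatorname{prox}_{\gamma_j\mathcal L_j}\big((C\xi)_j\big)\quad(j\in I_a),\qquad
\xi\leftarrow M_a\xi+B_a(\theta_j)_j. \tag{1}
$$

The steps $\gamma_j>0$ and the matrices $C\in\mathbb R^{n\times N}$, $M_a\in\mathbb R^{N\times N}$ and $B_a\in\mathbb R^{N\times n}$ do not depend on the round, the losses or $d$. The columns of $B_a$ outside $I_a$ are zero.

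Registers may be linked by linear identities, as when the server stores a running average. We therefore let the protocol specify a subspace $\Xi\subseteq\mathbb R^N$ that is invariant under every $M_a$ and contains the columns of every $B_a$. States range over $\Xi\otimes\mathbb R^d$.

Of the $N$ registers, $k$ belong to the server. Each remaining register is private to one cohort. A round of cohort $a$ reads and changes only the server registers and its own. We call $N$ the *total memory* and $k$ the *server memory*.

**Definition 3.1.** A protocol is *$T$-robust* if the following holds for every $d$, every solvable instance, every initial state in $\Xi\otimes\mathbb R^d$ and every $T$-regular schedule: the state converges, and all local models $\theta_j$ converge to a common minimizer. It is *robust* if it is $T$-robust for every $T$.

This adapts the unconditional convergence of [2] to partial participation. The coefficients of a $T$-robust protocol may depend on $T$.

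## 4 Algorithm Design

### 4.1 The Relay Protocol for Unknown $T$

Place the clients on a path so that neighbours lie in different cohorts. Let $z=(z_e)$ hold one vector for each of the $n-1$ edges, let $\delta_j\in\{1,2\}$ be the degree of client $j$, and fix $\rho>0$. The map $F_a$ performs, for all $j\in I_a$,

$$
\theta_j=\operatorname{prox}_{\mathcal L_j/(\rho\delta_j)}\Big(\frac1{\delta_j}\sum_{e\ni j}z_e\Big),\qquad z_e\leftarrow2\theta_j-z_e\quad(e\ni j).
$$

Members of one cohort touch disjoint edges, so they can work in parallel.

> **Algorithm 1 (Relay).** The server stores $q$ edge vectors $z^{(1)},\dots,z^{(q)}$. Write $z^{(0)}$ for $z^{(q)}$.
>
> 1. If cohort $a<q$ is active, set $z^{(a)}\leftarrow F_a(z^{(a-1)})$.
> 2. If cohort $q$ is active, set $z^{(q)}\leftarrow\frac12\big(z^{(q)}+F_q(z^{(q-1)})\big)$.

The total memory is $q(n-1)$. Each active client receives one vector and returns one.

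### 4.2 The Leader Protocol for Known $T$

Here all variables advance only when cohort 1 is active. One server register per client carries messages in both directions, as in two-way network coding.

> **Algorithm 2 (Leader).** Fix $\rho>0$ and $\eta=1/(T+1)$. Cohort 1 stores $y_1,\dots,y_n$. Each client $j\notin I_1$ stores $(\theta_j,g_j)$. The server stores $y_j+\theta_j$ for each $j\notin I_1$, and the sum $\sum_{j\notin I_1}g_j$.
>
> 1. An active client $j\notin I_1$ recovers $y_j$ by subtraction. It sets $\theta_j=\operatorname{prox}_{\mathcal L_j/\rho}(y_j)$ and $g_j=y_j-\theta_j$, and updates the server registers.
> 2. When cohort 1 is active, it computes its own pairs $(\theta_j,g_j)$ in the same way and recovers the other $\theta_j$ by subtraction. With bars denoting averages over all clients, it sets $y_j\leftarrow y_j-\eta(\theta_j-\bar\theta+\bar g)$ for all $j$, and updates the server registers.

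The server memory is $n-s+1$, and the total memory is less than $4n$.

### 4.3 Convergence Analysis

**Theorem 4.1 (Convergence of Relay).** *For every $\rho>0$, Algorithm 1 is robust.*

*Proof.* **The sweep map.** The update of client $j$ is the reflected proximal map of a convex function of its incident edges. That function equals $\mathcal L_j(\theta)/\rho$ when all these edges equal $\theta$, and $+\infty$ when they differ. Hence $\Psi=F_q\circ\dots\circ F_1$ is nonexpansive.

Suppose edge $e$ is visited first by $j$ and then by $j'$. A sweep maps $z_e$ to $z_e+2(\theta_{j'}-\theta_j)$. Thus $z$ is fixed exactly when all $\theta_j$ share a value $\theta$.

The proximal step of a client produces the subgradient $\rho\sum_e(z_e^{\rm in}-\theta)$, where $z_e^{\rm in}$ is the value it reads. At a fixed point, edge $e$ contributes $\rho(z_e-\theta)$ to $j$ and the negative of this to $j'$. The subgradients sum to zero, so $\theta$ is a minimizer.

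Conversely, any subgradients at a common point that sum to zero are the divergence of a flow on the path. Taking $\rho(z_e-\theta)$ to be that flow gives a fixed point. So $\Psi$ has a fixed point on every solvable instance.

**The delayed iteration.** Let $y^m$ be $z^{(q)}$ after the $m$th activation of cohort $q$, and put $D=qT$. Tracing the copies backwards shows that, for all large $m$,

$$
y^{m+1}=\tfrac12\big(y^m+\Psi(y^{m-\tau_m})\big),\qquad0\le\tau_m\le D .
$$

For a fixed point $y^*$, the numbers $a_m=\|y^m-y^*\|^2$ satisfy

$$
a_{m+1}\le\tfrac12(a_m+a_{m-\tau_m})-\|y^{m+1}-y^m\|^2. \tag{2}
$$

Hence $b_m=\max_{m-D\le l\le m}a_l$ is nonincreasing. Induction gives $a_{m+l}\le b_m-2^{-l}(b_m-a_m)$, and so $b_{m+D}\le b_m-2^{-D}(b_m-a_m)$. It follows that $b_m-a_m\to0$ and that $a_m$ converges.

By (2), $y^{m+1}-y^m\to0$, and therefore $\Psi(y^m)-y^m\to0$. Every cluster point of the bounded sequence $y^m$ is thus fixed. Taking one as $y^*$ gives $a_m\to0$. The other registers and the local models converge by continuity. ∎

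**Theorem 4.2 (Convergence of Leader).** *For every $\rho>0$, Algorithm 2 is $T$-robust.*

*Proof.* For $y\in(\mathbb R^d)^n$, put $\theta_j=\operatorname{prox}_{\mathcal L_j/\rho}(y_j)$ and $g=y-\theta$. Let $J$ be the averaging projection, and let $r(y)=(I-J)\theta+Jg$. The zeros $y^*$ of $r$ correspond to KKT points. Expanding and using monotonicity of subgradients,

$$
\langle y-y^*,r(y)\rangle=\|r(y)\|^2+\langle\theta-\theta^*,g-g^*\rangle\ge\|r(y)\|^2 .
$$

Index the activations of cohort 1 by $m$. For large $m$ we have $y^{m+1}=y^m-\eta r^m$ with $r^m=r(\hat y^m)$, where each block of $\hat y^m$ is at most $T$ updates old. Thus $\|y^m-\hat y^m\|\le\eta\sum_{l=1}^T\|r^{m-l}\|$. Since $(T+1)\eta=1$,

$$
\|y^{m+1}-y^*\|^2\le\|y^m-y^*\|^2-\eta\|r^m\|^2+\eta^2\sum_{l=1}^T\|r^{m-l}\|^2 .
$$

Because $T\eta<1$, summation gives $\sum_m\|r^m\|^2<\infty$. Consequently $\|y^m-y^*\|$ converges for every zero $y^*$, and $r(y^m)\to0$. A cluster point of $y^m$ is a zero of $r$, and so it is the limit. The other registers and the local models converge by continuity. ∎

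## 5 Memory Lower Bounds

A *word* is a finite sequence of cohorts, executed from left to right. It is *full* if it contains every cohort. We write $|v|_a$ for the number of occurrences of $a$ in $v$, and $\omega=12\cdots q$ for the round-robin sweep. State matrices are regarded as operators on $\Xi$.

### 5.1 Two Scalar Regimes

Let $d=1$ and $\Gamma=\operatorname{diag}(\gamma_j)$.

In the *free regime*, $\mathcal L_j(\theta)=g_j\theta$. A round maps $\xi$ to $A_a\xi+E_ag$, where $A_a=M_a+B_aC$ and $E_a=-B_a\Gamma$.

In the *pinned regime*, $\mathcal L_j$ is the indicator function of $\{h_j\}$. A round maps $\xi$ to $M_a\xi+B_ah$.

We write $A_v\xi+E_vg$ and $M_v\xi+B_vh$ for the actions of a word $v$, and define

$$
V=\bigcap_a\ker(A_a-I),\qquad W=\bigcap_a\ker(M_a-I),\qquad U=\Gamma^{-1}C .
$$

For $h=0$, the vector $U\xi$ lists the clients' subgradients.

**Lemma 5.1 (Primal and dual rates).** *Suppose the protocol is $T$-robust and the periodic schedule $pp\cdots$ is $T$-regular.*

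1. *The powers of $A_p$ and $M_p$ converge to projections $P_p$ onto $V$ and $\Pi_p$ onto $W$. For $\xi\in V$, all entries of $C\xi$ have a common value $\chi(\xi)$.*
2. *$\chi P_pE_p=-\bar\alpha(p)\mathbf 1^\top$ for some $\bar\alpha(p)>0$.*
3. *$UW=\mathbf 1^\perp$, and $\bar K(p):=-U\Pi_pB_p$ has kernel $\operatorname{span}(\mathbf 1)$.*

*Proof.* **Part 1.** Take $g=0$, or $h=0$. The whole state sequence converges, so its limit is fixed by every letter. A state in $V$ has constant local models, and these must agree.

For general $g$ or $h$, it follows that the state throughout period $m$ is $mP_pE_pg+O(1)$ or $m\Pi_pB_ph+O(1)$, respectively.

**Part 2.** If $\mathbf 1^\top g=0$, the instance is solvable, so $P_pE_pg=0$. This gives the stated form. Suppose $\bar\alpha(p)\le0$, and take $\mathbf 1^\top g=1$. All local models then stay above some number $b$. Adding the constraint $\theta\ge b-1$ to each loss leaves the trajectory unchanged. The new instance is solvable with unique minimizer $b-1$, a contradiction.

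**Part 3.** A state $\xi\in W$ is stationary, with all local models zero, for the losses $(U\xi)_j\theta+\theta^2/2$. So $0$ minimizes their sum, which means $UW\subseteq\mathbf 1^\perp$.

The instance $h=\mathbf 1$ is solvable, so $\bar K(p)\mathbf 1=0$. Conversely, if $\bar K(p)h=0$, all proximal inputs stay bounded. For large $\Lambda$, the solvable instance $\mathcal L_j(\theta)=\Lambda|\theta-h_j|$ then has the same trajectory. Its local models equal $h_j$, so $h$ is constant. Hence $\bar K(p)$ has rank $n-1$, and $UW=\mathbf 1^\perp$. ∎

Thus $\bar\alpha$ measures how fast the model responds to a gradient, and $\bar K$ measures how fast the dual variables respond to disagreement.

### 5.2 Resonance Forces a Common Clock

We use a standard fact from perturbation theory [19].

**Lemma 5.2 (Slow dynamics).** *Let $Z(\varepsilon)=Z+\varepsilon Z'+O(\varepsilon^2)$ be an analytic family of matrices, and suppose $Z^m\to Q$. For $\tau>0$,*

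$$
Z(\varepsilon)^{\lfloor\tau/\varepsilon\rfloor}\to\exp(\tau QZ'Q)\,Q\qquad(\varepsilon\downarrow0).
$$

*Proof.* Let $Q(\varepsilon)$ be the spectral projection for the eigenvalues near 1. Conjugate $Z(\varepsilon)$ by

$$
S=Q(\varepsilon)Q+(I-Q(\varepsilon))(I-Q)=I+\varepsilon S'+O(\varepsilon^2).
$$

The matrix $S^{-1}Z(\varepsilon)S$ commutes with $Q$. On $\ker Q$ its powers decay uniformly for small $\varepsilon$. On the range of $Q$ it equals $I+\varepsilon QZ'Q+O(\varepsilon^2)$, because $Q(ZS'-S'Z)Q=0$. ∎

Call a word *unstable* if its state matrix has spectral radius greater than 1 for some losses that are indicators of linear subspaces of $\mathbb R^d$, with $d\le3$. Such instances are solvable. In a $T$-robust protocol, no word whose repetition is $T$-regular can therefore be unstable.

**Lemma 5.3 (Resonance).** *Suppose the conclusions of Lemma 5.1 hold for words $p$ and $p'$.*

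1. *If $\bar K(p)$ is not symmetric positive semidefinite, then $p$ is unstable.*
2. *If $\bar K(p)/\bar\alpha(p)\ne\bar K(p')/\bar\alpha(p')$, then some concatenation of copies of $p$ and $p'$ is unstable.*

*Proof.* **Coupling the regimes.** Let $\nu\in\{1,2\}$. Take $\Phi\in\mathbb R^{n\times\nu}$ with independent columns in $\mathbf 1^\perp$ and rows $\phi_j^\top$. Let $\mathcal L_j$ be the indicator of $\{(x,\varepsilon\phi_j^\top x):x\in\mathbb R^\nu\}$. Its proximal map is the orthogonal projection

$$
(y,y_0)\mapsto(y+\varepsilon\phi_jy_0,\ \varepsilon\phi_j^\top y)+O(\varepsilon^2). \tag{3}
$$

Let $Z(\varepsilon)$ be the state matrix of $p$. At $\varepsilon=0$ the first $\nu$ coordinates are free and the last is pinned. So the powers of $Z(0)$ converge to a projection $Q$ onto $\mathcal Z=V^\nu\oplus W$. The space $\mathcal Z$ does not depend on $p$.

For $(\xi_1,\dots,\xi_\nu,\xi_0)\in\mathcal Z$, put

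$$
x=(\chi(\xi_l))_{l\le\nu},\qquad r=\Phi^\top U\xi_0 .
$$

By Lemma 5.1, this maps $\mathcal Z$ onto $\mathbb R^{2\nu}$.

The unperturbed trajectory from a point of $\mathcal Z$ is constant. To first order, (3) therefore acts on free coordinate $l$ as the slopes $g_j=-\varepsilon\Phi_{jl}(U\xi_0)_j$. It acts on the pinned coordinate as $h=\varepsilon\Phi x$. Hence $QZ'Q$ induces on $(x,r)$ the matrix

$$
G_p=\begin{pmatrix}0&\bar\alpha(p)I\\-\Phi^\top\bar K(p)\Phi&0\end{pmatrix}.
$$

Eigenvalues of a quotient map are eigenvalues of the original map. By Lemma 5.2 and continuity of the spectral radius, $p$ is unstable if $G_p$ has an eigenvalue with positive real part. The eigenvalues of $G_p$ are $\pm\sqrt{-\bar\alpha(p)\kappa}$, where $\kappa$ ranges over the eigenvalues of $\Phi^\top\bar K(p)\Phi$. So $p$ is unstable unless every such $\kappa$ is real and nonnegative.

**Part 1.** The matrix $\bar K(p)$ is determined by its bilinear form on $\mathbf 1^\perp$. If its quadratic form takes a negative value, use $\nu=1$.

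Otherwise $\bar K(p)$ is not symmetric. Choose $\nu=2$ and $\Phi$ so that $\Phi^\top\bar K(p)\Phi$ has symmetric part $S\succeq0$ and skew entry $\sigma\ne0$. Its determinant is $\det S+\sigma^2$. Multiplying $\Phi$ on the right by a matrix of determinant one preserves $\sigma$ and $\det S$, and can bring $\operatorname{tr}S$ arbitrarily close to $2\sqrt{\det S}$. The discriminant then becomes negative, and $\kappa$ is not real.

**Part 2.** By Part 1, we may assume that both matrices are symmetric and positive definite on $\mathbf 1^\perp$. Take $\nu=1$ and put $\kappa_p=\Phi^\top\bar K(p)\Phi$. Choose $\Phi$ so that $z_p=\sqrt{\bar\alpha(p)/\kappa_p}$ differs from $z_{p'}$. At the quarter period $\tau_p=\pi/(2\sqrt{\bar\alpha(p)\kappa_p})$,

$$
e^{\tau_pG_p}=\begin{pmatrix}0&z_p\\-1/z_p&0\end{pmatrix},\qquad
e^{\tau_{p'}G_{p'}}e^{\tau_pG_p}=\begin{pmatrix}-z_{p'}/z_p&0\\0&-z_p/z_{p'}\end{pmatrix}.
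$$

The last matrix has spectral radius greater than 1. Both limiting projections are the identity on $\mathcal Z$. Lemma 5.2 therefore shows that $\lfloor\tau_p/\varepsilon\rfloor$ copies of $p$, followed by $\lfloor\tau_{p'}/\varepsilon\rfloor$ copies of $p'$, form an unstable word for small $\varepsilon$. ∎

The mechanism in Part 2 is classical parametric resonance. We now use it to measure the effect of inserting one word into a long round-robin run.

Write $P=P_\omega$ and $\Pi=\Pi_\omega$, and set

$$
Y=\sum_{m\ge0}(A_\omega^m-P)E_\omega,\qquad X=\sum_{m\ge0}(M_\omega^m-\Pi)B_\omega .
$$

These matrices describe the steady drift under round-robin:

$$
A_\omega Y+E_\omega=Y+PE_\omega,\qquad M_\omega X+B_\omega=X+\Pi B_\omega,\qquad PY=\Pi X=0. \tag{4}
$$

For a word $v$, define

$$
\Delta_v=M_vX+B_v-X,\qquad K(v)=-U\Pi\Delta_v .
$$

Since $\Delta_{uv}=M_v\Delta_u+\Delta_v$, we have

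$$
K(uv)-K(u)-K(v)=-U\Pi(M_v-I)\Delta_u. \tag{5}
$$

Call $v$ *admissible* if consecutive occurrences of each letter in $\omega v\omega$ are at most $T$ rounds apart.

**Lemma 5.4 (Common clock).** *Let the protocol be $T$-robust, with $T\ge q$. The matrix $K_0=\bar K(\omega)/\bar\alpha(\omega)$ has rank $n-1$. For every admissible $v$ there is a scalar $\alpha(v)$ such that*

$$
-\chi P(A_vY+E_v)=\alpha(v)\mathbf 1^\top,\qquad K(v)=\alpha(v)K_0 .
$$

*Moreover, $\alpha(\emptyset)=0$ and $\alpha(\omega)=\bar\alpha(\omega)>0$.*

*Proof.* Let $p=v\omega^L$ with $L\ge1$. Every schedule made of copies of $p$ and $\omega$ is $T$-regular. Lemma 5.3 therefore gives $\bar K(p)=\bar\alpha(p)K_0$. By (4),

$$
\Pi_pB_p=\Pi_p(M_pX+B_p-X)=L\,\Pi B_\omega+\Pi_pM_\omega^L\Delta_v .
$$

As $L\to\infty$, the matrix $M_p$ tends to $\Pi M_v$. It is the identity on $W$, and the map it induces on $\Xi/W$ tends to zero. So for large $L$, $\Pi_p$ is its spectral projection for the circle $|z-1|=\frac12$, and these projections stay bounded. They fix $W$, and hence $\Pi_pM_\omega^L\Delta_v\to\Pi\Delta_v$. Thus

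$$
K(v)=\lim_{L\to\infty}\big(\bar K(v\omega^L)-L\bar K(\omega)\big).
$$

The same calculation in the free regime gives the first identity, with $\alpha(v)=\lim_L\big(\bar\alpha(v\omega^L)-L\bar\alpha(\omega)\big)$. The second identity follows. The two stated values follow from (4). ∎

### 5.3 Server Memory

By Lemma 5.4, any linear combination of the matrices $K(v)$ over admissible words has rank $0$ or $n-1$. A small server can only transmit effects of low rank.

**Theorem 5.5 (Server memory).** *Let $T\ge2q$. Every $T$-robust protocol has server memory $k\ge n-s$, whatever its private memory. There is a $T$-robust protocol with $k=n-s+1$.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound, suppose $k<n-s$. All words of length at most $q$ are admissible, and so is $\omega$ with one letter inserted. We use only these words.

**Different cohorts do not interact.** Let $a\ne b$ be letters, and let $u,u'$ be words. Put $Z=M_uX+B_u$ and $D_a=(M_a-I)Z+B_a$. Direct expansion gives

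$$
K(uabu')-K(uau')-K(ubu')+K(uu')=-U\Pi M_{u'}(M_b-I)D_a .
$$

The columns of $D_a$ are supported on the server registers and those of cohort $a$. Of these, $M_b-I$ reads only the server registers. The right side thus has rank at most $k<n-1$. By Lemma 5.4, whenever the four words are admissible,

$$
\alpha(uabu')=\alpha(uau')+\alpha(ubu')-\alpha(uu'). \tag{6}
$$

Induction over words with distinct letters gives $\alpha(\omega)=\sum_a\alpha(a)$.

The right side of (6) is symmetric in $a$ and $b$. We can therefore move the last letter of $\omega a$ leftwards until it meets the other copy of $a$. This gives $\alpha(\omega a)=\alpha(\omega_a)$, where $\omega_a$ is $\omega$ with $a$ doubled. The columns of $\Delta_\omega$ lie in $W$, so (5) gives $\alpha(\omega a)=\alpha(\omega)+\alpha(a)$. Hence

$$
\alpha(a)=\alpha(\omega_a)-\alpha(\omega). \tag{7}
$$

**Repeating a cohort has no effect.** Fix $a$. Let $\Xi_a$ and $W_a$ be the coordinate projections of $\Xi$ and $W$ onto the registers available to cohort $a$. Let $\operatorname{pr}$ be the projection onto its private registers. Define two subspaces of $\Xi_a$:

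$$
\mathcal J=(M_a-I)\Xi_a,\qquad\mathcal Y=\{\xi\in\Xi_a:\operatorname{pr}\xi\in\operatorname{pr}W\}.
$$

Since $M_a-I$ vanishes on $W_a$, we have $\dim\mathcal J\le\dim\Xi_a-\dim W_a$. Also $\dim\mathcal Y\le k+\dim W_a$.

Run round-robin with $h=0$ from any $\xi\in\Xi$. The private registers of cohort $a$ change only by elements of $\operatorname{pr}\mathcal J$, and they converge to a point of $\operatorname{pr}W$. So $\operatorname{pr}\xi\in\operatorname{pr}\mathcal J+\operatorname{pr}W$. This means $\mathcal J+\mathcal Y=\Xi_a$, and therefore $\dim(\mathcal J\cap\mathcal Y)\le k$.

Now let $h$ vanish on $I_a$, and run $\omega$ from $Xh$. The change in round $a$ lies in $\mathcal J$. By (4), the change over the whole sweep lies in $W$. Only round $a$ affects the private registers of cohort $a$, so the change in that round also lies in $\mathcal Y$.

This change depends linearly on $h$, which ranges over a space of dimension $n-s>k$. It therefore vanishes for some $h\ne0$. Repeating round $a$ then does nothing, so $K(\omega_a)h=K(\omega)h$. This $h$ is not constant, so $K_0h\ne0$. We conclude that $\alpha(\omega_a)=\alpha(\omega)$.

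**Combining the two steps.** By (7), every $\alpha(a)$ is zero. Then $\alpha(\omega)=0$, contradicting Lemma 5.4. ∎

### 5.4 Total Memory

In this subsection the protocol is robust, so Lemma 5.4 applies to every word. We show that the clock $\alpha$ must stop when any cohort is absent, and that a linear clock with this property needs many states.

**Lemma 5.6 (The clock waits for every cohort).** *For each cohort $a$ and each $m$, the function $\alpha$ is bounded on the words with $|v|_a\le m$.*

*Proof.* Choose $j\in I_a$. Give this client the quadratic loss whose proximal map is multiplication by $1-t$, where $t\in[0,1)$. Give all other clients zero loss. The state matrix $A_v(t)$ of a word $v$ is a polynomial in $t$ of degree at most $|v|_a$. Primes below denote derivatives at $t=0$.

Starting from $\xi\in V$, the perturbation acts to first order as the slope $g_j=t\chi(\xi)/\gamma_j$. With $e_j$ the $j$th unit vector, this gives

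$$
A_v'P=\gamma_j^{-1}E_ve_j\,\chi P. \tag{8}
$$

Choose a real polynomial $\psi$ with $\psi(0)=0$ and $\psi(A_\omega)=P$. Put $Q(t)=\psi(A_\omega(t))$ and

$$
f_v(t)=\operatorname{tr}\big(A_v(t)Q(t)^2\big).
$$

This is a linear combination, with fixed coefficients, of traces of state matrices of full words. Each of these matrices has convergent powers, so its trace is at most $\dim\Xi$ in absolute value. Thus $f_v$ is bounded on $[0,1)$ uniformly in $v$. Its degree is at most $m+2\deg\psi$. By equivalence of norms on polynomials of bounded degree, $f_v'$ is bounded over the words in question.

It remains to compute

$$
f_v'=\operatorname{tr}(A_v'P)+\operatorname{tr}(A_vPQ')+\operatorname{tr}(A_vQ'P).
$$

Differentiate $A_\omega(t)Q(t)=Q(t)A_\omega(t)$ and multiply by $P$ on the right. This gives $(I-A_\omega)Q'P=(I-P)A_\omega'P$. By (8),

$$
(I-P)Q'P=\gamma_j^{-1}Ye_j\,\chi P .
$$

Since $A_vP=P$, all remaining terms are independent of $v$. Therefore

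$$
f_v'=\gamma_j^{-1}\chi P(E_v+A_vY)e_j+\text{const}=-\alpha(v)/\gamma_j+\text{const}.\qquad∎
$$

We measure the size of the clock by a Hankel rank, as in the theory of weighted automata [20].

**Lemma 5.7 (Rank of the clock).** *The matrix $H(u,v)=\alpha(uv)-\alpha(u)-\alpha(v)$, indexed by pairs of words, has rank at least $q-1$.*

*Proof.* **A minimal realization.** Fix $g$ with $\mathbf 1^\top g=1$, and run the free regime from $Yg$. Write the state as $Yg+\xi'$. The clock value is $-\chi P\xi'$. Put $y=(I-P)\xi'$. Every letter fixes $V$, so a word $v$ acts in the form

$$
\alpha\leftarrow\alpha+\alpha(v)+c_vy,\qquad y\leftarrow R_vy+y_v .
$$

Here $R_v$ represents $A_v$ on $\Xi/V$, and $H(u,v)=c_vy_u$. For full $v$, Lemma 5.1 gives $R_v^m\to0$ and

$$
\alpha(v)+c_v(I-R_v)^{-1}y_v=\lim_{m\to\infty}\frac{\alpha(v^m)}m=\bar\alpha(v)>0. \tag{9}
$$

Restrict $y$ to the span of the vectors $y_u$, and take the quotient by the common kernel of the functionals $c_v$. These spaces are invariant, because $R_ay_u=y_{ua}-y_a$ and $c_vR_a=c_{av}-c_a$. The displayed formulas, and the decay of $R_v^m$ for full $v$, remain valid. The dimension of $y$ is now $r=\operatorname{rank}H$.

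**Random products contract.** Suppose $v$ omits a letter. For fixed words $u$ and $u'$, Lemma 5.6 shows that

$$
c_{u'}R_v^my_u=H(uv^m,u')-H(v^m,u')
$$

is bounded in $m$. By minimality, $R_v^m$ is bounded. So every $R_v$, full or not, has spectral radius at most 1.

Put the matrices $R_a$ in common block triangular form over $\mathbb C$, with irreducible diagonal blocks. In each diagonal block, the traces of all products are bounded by $r$. By Burnside's theorem [21], the products of an irreducible family, together with the identity, span the full matrix algebra. Testing traces against a basis of products shows that all products are bounded in that block. Each diagonal block therefore has a norm in which every letter is nonexpansive.

Take $L$ so large that all diagonal blocks of $R_\omega^L$ have norm at most $\frac12$. Let $\mu$ be any distribution on words of length $qL$ with $\mu(\omega^L)>0$. Rescaling the blocks makes the off-diagonal parts of these finitely many matrices arbitrarily small. Hence there is a norm in which

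$$
\mathbb E_{v\sim\mu}\|R_v\|^2<1. \tag{10}
$$

**The mean rate is nonnegative.** Write $\alpha_\mu,c_\mu,R_\mu,y_\mu$ for the means under $\mu$. Let $v$ be a concatenation of $m$ independent samples from $\mu$.

By (10), $\mathbb E\|R_v\|^2$ decays geometrically in $m$. Summing geometric series shows that $c_v$ and $y_v$ are bounded in $L^2$, and that $\alpha(v)$ has $L^2$ norm $O(m)$. Moreover,

$$
\frac{\mathbb E\,\alpha(v)}m\to D(\mu):=\alpha_\mu+c_\mu(I-R_\mu)^{-1}y_\mu .
$$

With probability tending to one, $v$ is full and $\|R_v\|\le\frac12$. On that event, (9) gives $\alpha(v)\ge-2\|c_v\|\|y_v\|$. By Cauchy–Schwarz, the complementary event contributes $o(m)$ to the mean. Hence $D(\mu)\ge0$.

**The mean rate is nonzero for uniform letters.** Let $\pi_0$ be the uniform distribution on letters, and let $\mu_0$ be uniform on words of length $qL$. Since $R_{\mu_0}=R_{\pi_0}^{qL}$, the matrix $R_{\pi_0}$ has spectral radius below 1. We also have $D(\mu_0)=qL\,D(\pi_0)$. The quantities

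$$
y_*=(I-R_{\mu_0})^{-1}y_{\mu_0}=(I-R_{\pi_0})^{-1}y_{\pi_0},\qquad
c_*=c_{\mu_0}(I-R_{\mu_0})^{-1}=c_{\pi_0}(I-R_{\pi_0})^{-1}
$$

do not depend on $L$.

Suppose $D(\pi_0)=0$. For small $t$ of either sign, $\mu_t=(1-t)\mu_0+t\delta_{\omega^L}$ is a distribution that charges $\omega^L$. Thus $D(\mu_t)\ge0$ has a local minimum at $t=0$, and its derivative there vanishes. That derivative equals

$$
\alpha(\omega^L)+c_{\omega^L}y_*+c_*\big(R_\omega^Ly_*+y_{\omega^L}-y_*\big)=L\,\alpha(\omega)+O(1).
$$

This is positive for large $L$, a contradiction. So $D(\pi_0)\ne0$.

**A degree count.** For $\pi\in\mathbb R^q$, put $\alpha_\pi=\sum_a\pi_a\alpha(a)$, and define $c_\pi,R_\pi,y_\pi$ likewise. The polynomial

$$
F(\pi)=\det\begin{pmatrix}\alpha_\pi&-c_\pi\\y_\pi&(\sum_a\pi_a)I-R_\pi\end{pmatrix}
$$

is homogeneous of degree $r+1$. It is nonzero, since $F(\pi_0)=\det(I-R_{\pi_0})D(\pi_0)$.

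Let $\pi$ be a probability vector with $\pi_a=0$. Let $\beta_m$ be the mean of $\alpha$ on a word of $m$ independent letters drawn from $\pi$. By Lemma 5.6, $\beta_m$ is bounded. Summing the recursion for the means gives, for small $z$,

$$
\sum_{m\ge1}\beta_mz^{m-1}=\frac{\alpha_\pi+zc_\pi(I-zR_\pi)^{-1}y_\pi}{(1-z)^2}.
$$

By the Schur complement formula and analytic continuation, for all $|z|<1$,

$$
\det\begin{pmatrix}\alpha_\pi&-zc_\pi\\y_\pi&I-zR_\pi\end{pmatrix}
=\det(I-zR_\pi)\,(1-z)^2\sum_{m\ge1}\beta_mz^{m-1}.
$$

Letting $z\uparrow1$ gives $F(\pi)=0$. By homogeneity, $F$ vanishes on an open subset of each hyperplane $\pi_a=0$. So $\pi_1\cdots\pi_q$ divides $F$, and $r+1\ge q$. ∎

Each of the $n-1$ dual directions needs its own copy of this clock, which gives the main theorem.

**Theorem 5.8 (Total memory).** *For $n$ clients in $q\ge2$ equal cohorts, the minimum total memory of a robust protocol of the form (1) is exactly $q(n-1)$. In particular, it is $n(n-1)$ when one client is active per round.*

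*Proof.* The upper bound is Theorem 4.1. By Lemma 5.7, there are words $u_1,\dots,u_{q-1}$ and $v_1,\dots,v_{q-1}$ for which the matrix $\big(H(u_i,v_l)\big)_{l,i}$ is invertible. By Lemma 5.4 and (5),

$$
H(u_i,v_l)K_0=-U\Pi(M_{v_l}-I)\Delta_{u_i}.
$$

The block matrix formed by the left sides is a Kronecker product of rank $(q-1)(n-1)$. The block matrix formed by the right sides factors through $\Xi/W$, because every $M_v-I$ vanishes on $W$. Lemma 5.1 gives $\dim W\ge n-1$. Therefore

$$
N\ge\dim\Xi\ge(q-1)(n-1)+(n-1)=q(n-1).\qquad∎
$$

## 6 Consequences for Existing Methods

By Theorem 5.5, no protocol with one server register is $2q$-robust once $n-s\ge2$. Two existing designs show how the failure can occur.

**Primal averaging is biased.** In Algorithm 1 of [1], the server broadcasts $\theta^{t+1}$. Each sampled client returns $\theta_i^{t+1}$ and adds $\rho(\theta_i^{t+1}-\theta^{t+1})$ to its dual variable $\lambda_i$. The next broadcast is the average of the returned models.

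**Proposition 6.1.** *Run FeDEQ with $s$ clients per round, any differentiable losses and any local solver. Suppose it converges to a point with $\nabla_\theta\mathcal L_i(\theta^*,w_i^*)+\lambda_i^*=0$ for all $i$, where $w_i^*$ are the personalized parameters. Then*

$$
\sum_i\nabla_\theta\mathcal L_i(\theta^*,w_i^*)=-\sum_i\lambda_i^0-\rho s\,(\theta^*-\theta^0).
$$

*Proof.* In round $t$, the sum of the dual variables increases by $\rho s(\theta^{t+2}-\theta^{t+1})$. Telescope, use $\theta^1=\theta^0$, and pass to the limit. ∎

Stationarity of the consensus problem requires the left side to vanish. The corresponding condition $\sum_i\lambda_i^*=0$ is absent from the final convergence theorem of [1]. For example, take $\mathcal L_i=(\theta-1)^2/2$ and zero initialization. The only possible such limit is $n/(n+\rho s)$, while the minimizer is $1$.

With $s=1$, fixed personalized parameters and exact local solves, the recursion is Dykstra's algorithm in proximal form. That algorithm is designed to compute a proximal point of the total loss; see [18] for its relation to ADMM.

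**Removing the bias can cause divergence.** With one active client and no regularizer, FedDR [6] maintains $\theta=\frac1n\sum_j(2\theta_j-y_j)$ and updates

$$
y_j\leftarrow y_j+\eta(\theta-\theta_j),\qquad\theta_j\leftarrow\operatorname{prox}_{\mathcal L_j/\rho}(y_j). \tag{11}
$$

The case $\eta=1$ corresponds to FedADMM [7].

**Proposition 6.2.** *For every $n\ge3$, $\rho>0$ and $\eta\in(0,1]$, there are strongly convex quadratic losses in dimension at most 3, and an initial state, for which (11) diverges exponentially under round-robin participation.*

*Proof.* We check the conclusions of Lemma 5.1 directly for $p=\omega$.

**Free regime.** After one sweep, the update is

$$
y_j\leftarrow(1-\eta)y_j+\eta\bar y+\eta(g_j-2\bar g)/\rho .
$$

For $g=0$, a sweep is a positive stochastic matrix, so the state converges to consensus. For $\bar g=0$, the state $y=g/\rho$ is stationary, so there is no drift. For $g=\mathbf 1$, each sweep lowers $\max_jy_j$ by at least $\eta/\rho$. Hence $\bar\alpha(\omega)>0$.

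**Pinned regime.** For $h=0$, each round after the first sweep multiplies $\bar y$ by $1-\eta/n$. The state thus converges to a point of $W=\{\theta_j=0\ \forall j,\ \bar y=0\}$, and $UW=\mathbf 1^\perp$.

For general $h$, let $\delta_j$ be the steady increment of $y_j$. Round $j$ lowers $\theta$ by $\delta_j/n$. With indices modulo $n$, this gives

$$
\delta_{j+1}-(1-\eta/n)\delta_j=-\eta(h_{j+1}-h_j).
$$

Since $\bar K(\omega)h=-\rho\delta$, the eigenvalues of $\bar K(\omega)$ are

$$
\frac{\rho\eta(\zeta-1)}{\zeta-1+\eta/n},\qquad\zeta^n=1 .
$$

Only $\zeta=1$ gives zero. For $n\ge3$ some eigenvalue is not real, so $\bar K(\omega)$ is not symmetric. By Lemma 5.3, $\omega$ is unstable.

**Smoothing.** Replace each orthogonal projection $O_j$ of the unstable instance by $(1-2t)O_j+tI$. For small $t>0$ the spectral radius remains greater than 1. These matrices are symmetric with eigenvalues in $(0,1)$, so they are proximal maps of strongly convex quadratics. ∎

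The losses in Proposition 6.2 depend on $\rho$. The result is therefore consistent with guarantees that choose $\rho$ from the smoothness constant [9].

## 7 Conclusion

For fixed-coefficient proximal protocols that must converge on all solvable convex problems, we have determined the memory cost of irregular participation. With one client per round, a known bound $T\ge2n$ on absences forces at least $n-1$ vectors onto the server. An unknown bound raises the minimum total memory to exactly $n(n-1)$. In both cases the cause is that the model and all dual variables must advance on one clock.

Two questions remain open. One is whether the server optimum for known $T$ is $n-s$ or $n-s+1$. The other is whether the same lower bounds hold when convergence is required only for smooth losses whose smoothness constant is unknown.
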